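\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\tuple}[1]{\langle{#1}\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TId}{\mathrm{TId}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\renewcommand{\emptyset}{\varnothing}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[A depth threshold for lattice-based logical twins]{A depth threshold for lattice-based logical twins of Gaussian neural networks with many inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A lattice-based logical twin of a ReLU network encodes, in \L{}ukasiewicz logic, a max--min expression built from the non-empty activation regions of the network. It is correct whenever these regions satisfy the lattice property, which rarely failed in the experiments of Preto and Finger. We investigate how far this observation extends. With one hidden layer, we prove that the property never fails. With two hidden layers of width $w$, at least $w^{40}$ inputs and independent standard Gaussian parameters, we prove that it fails with probability tending to one. Moreover, the expression then takes the value $1$ at an input where the network takes the value $0$. The same holds at every greater depth for a tapering architecture with sufficiently many inputs. Finally, we show that the failure can always be corrected by restoring the linear pieces of at most quadratically many empty regions.
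\end{abstract}

\maketitle

\section{Introduction}
A \emph{logical twin}, in the sense of Preto and Finger \cite{PF2026}, is a collection of logical formulas whose evaluation reproduces the function computed by a neural network. Twins allow properties of a network to be verified by logical reasoning. For this purpose they must agree with the network on every input, including inputs that would never be met by sampling.

Three constructions of twins in \L{}ukasiewicz logic modulo satisfiability (\L-MODSAT) are compared in \cite{PF2026}. Two of them follow the architecture of the network and are always correct. The remaining one, called \textsc{Regional--Lattice}, lists the regions on which the network is linear and combines their linear pieces by maxima and minima. Its output may be large, but it is the only one of the three that describes the network through its local linear behavior. Its correctness is guaranteed when the regions satisfy the so-called \emph{lattice property}.

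Max--min representations of piecewise linear functions were studied by Tarela and Mart\'inez \cite{TM1999} and by Ovchinnikov \cite{Ovc2002}. Lemma 4.1 of the latter gives the lattice property once the domain has been cut by all hyperplanes on which two pieces agree. An expression indexed by unrefined convex regions appears in \cite[Algorithm 1]{CGR2022}. For such regions the property may fail, as shown by a hand-made example in \cite[Example 5]{PF2022}. Nevertheless, it failed for only one of 1,100 random networks in \cite{PF2025}, and for only three of 700 in \cite{PF2026}. The final remarks of \cite{PF2026} ask for an understanding of these rare cases, for a way to correct them, and whether the resulting representations still approximate the network.

The experiments suggest that \textsc{Regional--Lattice} might be provably correct, or at least approximately correct, for most networks. In this work, we show that such a guarantee exists for one hidden layer and cannot be extended to two.

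Our main result is a lower bound on the probability of failure. Consider a network with two hidden layers of width $w$, with $n\geq w^{40}$ inputs, and with independent standard Gaussian weights and biases. With probability tending to one as $w$ grows, there is an input at which the network has value $0$ and its lattice representation has value $1$ (Theorem~\ref{thm:main}). No larger error is possible. We also prove this for any greater number of hidden layers, when their widths are $\ldots,9w,3w,w,w$ and $n$ is large enough in terms of $w$ (Theorem~\ref{thm:deep}). These are not the ensembles of the experiments, whose networks are small and have as many inputs as neurons per hidden layer in \cite{PF2026}. So our results do not contradict the reported data. They show that the rarity of failures does not follow from the randomness of the parameters.

The depth in the main result is the least possible: every network with one hidden layer satisfies the lattice property, whatever its parameters (Theorem~\ref{thm:shallow}). The proof adapts the fixed-point method behind the mean value inequality of Clarke and Ledyaev \cite{CL1994}. We also identify the cause of failure at greater depth, which is the removal of empty regions. For each failing pair of regions, one backward pass through the network finds a removed piece that repairs it (Theorem~\ref{thm:repair}).

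Section~\ref{sec:prelim} fixes the notation and gives a small example of failure. Section~\ref{sec:exact} contains the two positive results. Section~\ref{sec:random} proves the lower bound, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Networks and their regions}
We write $t^+=\max(0,t)$, $t^-=(-t)^+$ and $\TId(t)=\min(1,t^+)$. Linear functions may have a constant term. A \emph{ReLU--TId neural network} $N$ is a fully connected feedforward network with inputs in $[0,1]^n$, activation $t\mapsto t^+$ in its hidden layers, and activation $\TId$ in its output layer. Outputs may be treated separately, so we assume that there is only one. Thus $N=\TId\circ g$, where $g$ is the pre-activation of the output neuron. The pre-activation of a hidden neuron $\nu$ is denoted by $z_\nu$.

A \emph{pattern} $\theta$ assigns a value $\theta_\nu\in\{0,1\}$ to each hidden neuron. Replacing the activation of each $\nu$ by multiplication by $\theta_\nu$ turns $g$ into a linear function $g_\theta$. A \emph{configuration} is a pattern together with an output symbol $\leq$, $\lessgtr$ or $\geq$. Its \emph{region} is the polyhedron of all $\x\in[0,1]^n$ such that:
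\begin{itemize}
\item $z_\nu(\x)\geq0$ if $\theta_\nu=1$, and $z_\nu(\x)\leq0$ if $\theta_\nu=0$; and
\item $g(\x)\leq0$, $0\leq g(\x)\leq1$ or $g(\x)\geq1$, according to the output symbol.
\end{itemize}
Its \emph{piece} is, respectively, $0$, $g_\theta$ or $1$, and it agrees with $N$ on the region. The number of configurations is always exponential in the number of neurons, so we discard those whose regions are empty. The other configurations, their regions and their pieces are said to be \emph{retained}.

\subsection{Lattice representations}
A \emph{separator} for a pair $\tuple{A,B}$ of retained regions is a linear function $p$ with $p\geq N$ on $A$ and $p\leq N$ on $B$. The \emph{lattice property} says that every such pair has a separator among the retained pieces. The \emph{lattice representation} of $N$ is
\begin{equation}\label{eq:lattice}
F_N(\x)=\max_{A}\ \min\bigl\{\TId(p(\x)) ~\big|~ p\text{ is retained and }p\geq N\text{ on }A\bigr\},
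\end{equation}
where $A$ ranges over the retained regions. The term indexed by $A$ equals $N$ on $A$, and a retained separator for $\tuple{A,B}$ keeps it at most $N$ on $B$. Hence the lattice property implies $F_N=N$.

For rational parameters, \textsc{Regional--Lattice} builds a representation of $F_N$ in \L-MODSAT \cite[Section 3.1]{PF2026}. Its output is therefore a logical twin exactly when $F_N=N$, and we need nothing else about the logic. Let us say that the representation \emph{fails completely} if $N(\x)=0$ and $F_N(\x)=1$ for some input $\x$.

\begin{example}\label{ex:valley}
Let $N$ have two inputs, first-layer outputs $y_i=(4x_i-2)^+$, for $i\in\{1,2\}$, and
\[
g=4(y_1-y_2)^++(y_2-3y_1+7)^+-5=2+\max(y_1-3y_2,\ y_2-3y_1).
\]
If $y_1=0$ or $y_2=0$, then $g\geq2$. So the retained pieces are $0$, $1$,
\[
p_1=6+4x_1-12x_2\qquad\text{and}\qquad p_2=6+4x_2-12x_1.
\]
On the region $A=[0,\frac12]^2$ we have $N=1$, while $p_1(0,\frac12)=p_2(\frac12,0)=0$. The term of \eqref{eq:lattice} indexed by $A$ thus contains only the piece $1$. Therefore $F_N$ is constantly $1$, although $N(1,1)=0$.
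\end{example}

The graph of this network has a valley, and neither of its two walls extends above the whole plateau $A$. We will find such a valley in random networks.

\subsection*{A note on generic parameters}
The next lemma shows that, for almost all networks, it makes no difference whether one discards the empty regions or those with empty interior.

\begin{lemma}\label{lem:generic}
Fix the weights of a network. For Lebesgue-almost all biases, every retained region contains a point at which all of its defining inequalities are strict.
\end{lemma}
\begin{proof}
Fix a configuration. The pairs $\tuple{\x,\mathbf b}$ of an input and a tuple of biases that satisfy its inequalities form a convex polyhedron. Choosing the biases layer by layer, we find a pair $\tuple{\x',\mathbf b'}$ that satisfies them strictly. The projection $\Pi$ of the polyhedron to the biases is convex, so its boundary is null. Any $\mathbf b$ in the interior of $\Pi$ is a convex combination of $\mathbf b'$, with positive weight, and a point of $\Pi$. The corresponding combination of inputs is as required.
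\end{proof}

At parameters as in the lemma, the set of retained configurations is locally constant, and a piece that violates $p\geq N$ on $A$ still violates it after a small perturbation. So $F_N(\x)$ is lower semicontinuous there as a function of the parameters. Consequently, a complete failure at such real parameters gives an error arbitrarily close to $1$ for all sufficiently precise rational roundings.

\section{Lattice representations that are always exact}\label{sec:exact}
Fix retained regions $A$ and $B$, with patterns $\theta^A$ and $\theta^B$. If the output symbol of $A$ is $\leq$, then its piece $0$ is a separator. If that of $B$ is $\geq$, then its piece $1$ is a separator. Throughout this section we may thus assume that
\begin{equation}\label{eq:reduction}
N\leq g\text{ on }A\qquad\text{and}\qquad N\geq g\text{ on }B.
\end{equation}

\subsection{Networks with one hidden layer}
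Clarke and Ledyaev \cite{CL1994} used a fixed-point argument to find one generalized gradient that estimates the growth of a function in all directions between two convex sets. We borrow this idea. In addition, we must control the constant term, stay where the output is not truncated, and obtain an actual piece rather than a convex combination of pieces.

\begin{theorem}\label{thm:shallow}
Every ReLU--TId neural network $N$ with one hidden layer satisfies the lattice property. Hence $F_N=N$.
\end{theorem}
\begin{proof}
Write $g=e+\sum_ia_i\ell_i^+$, where the $\ell_i$ are linear. Let $K$ be the convex hull of $A\cup B$, and let $S=\{i:\theta^A_i\neq\theta^B_i\}$. Call a pattern $\theta$ \emph{admissible} at $\x\in K$ if $\theta_i=\theta_i^A$ for $i\notin S$, and $\theta_i\ell_i(\x)=\ell_i(\x)^+$ for $i\in S$. By convexity, the last equation also holds for $i\notin S$, so $g_\theta(\x)=g(\x)$. A pattern admissible at a point close enough to $\x$ is admissible at $\x$.

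Let $\theta(\x)$ be the admissible pattern that, at each $i\in S$ with $\ell_i(\x)=0$, agrees with $\theta^A$ if $a_i>0$ and with $\theta^B$ otherwise. For $i\in S$ and any $\theta$, we have $\theta_i^A\ell_i\geq\theta_i\ell_i\geq\theta_i^B\ell_i$ on $A$, and the reverse inequalities on $B$. Hence, for every $\theta$ admissible at $\x$,
\begin{equation}\label{eq:best}
g_{\theta(\x)}\geq g_\theta\text{ on }A\qquad\text{and}\qquad g_{\theta(\x)}\leq g_\theta\text{ on }B.
\end{equation}
Let $K_0=\{\x\in K:0\leq g(\x)\leq1\}$. For $\x\in K_0$, the piece $g_{\theta(\x)}$ is retained. Suppose that none of these pieces is a separator.

Identify $\x$ with $\tuple{1,\x}$, and call the first coordinate of a vector its \emph{mass}. Let $\hat A$, $\hat B$ and $\hat K$ be the cones generated by $A$, $B$ and $K$, and extend all functions homogeneously. Then $N$ is linear on $\hat A$ and on $\hat B$. For each $\x\in K_0$, there are $\alpha\in\hat A$ and $\beta\in\hat B$, with masses summing to $1$, such that
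\begin{equation}\label{eq:direction}
g_\theta(\beta-\alpha)>N(\beta)-N(\alpha)\quad\text{for all $\theta$ admissible at $\x$}.
\end{equation}
Indeed, let one of them be a point at which $g_{\theta(\x)}$ violates the definition of a separator, let the other be zero, and apply \eqref{eq:best}. After a small perturbation, both masses are positive. The same pair works in a neighborhood of $\x$, and \eqref{eq:direction} is preserved by convex combinations of pairs. On $K\setminus K_0$, take any pair with positive masses summing to $1$. A partition of unity now gives continuous maps $\alpha:K\to\hat A$ and $\beta:K\to\hat B$ that satisfy \eqref{eq:direction} on $K_0$. Their masses sum to $1$ and are at least some $\delta>0$.

Consider the paths $\gamma:[0,1]\to\hat K$ with mass in $[\delta,1]$ and Lipschitz constant at most $\max\lVert\beta-\alpha\rVert$. They form a compact convex set in the uniform norm. Let $\bar\gamma(t)\in K$ be $\gamma(t)$ divided by its mass, and put
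\[
\gamma_A(t)=\int_t^1\alpha(\bar\gamma(u))\,du\in\hat A,\qquad
\gamma_B(t)=\int_0^t\beta(\bar\gamma(u))\,du\in\hat B.
\]
The map $\gamma\mapsto\gamma_A+\gamma_B$ is continuous and sends this set of paths to itself. By Schauder's theorem, it has a fixed point $\gamma$. Define
\[
G(t)=g(\gamma(t))-N(\gamma_A(t))-N(\gamma_B(t)).
\]
By \eqref{eq:reduction}, $G(0)\geq0\geq G(1)$.

Suppose that $G(t)=0$. Then $g(\bar\gamma(t))$ is a convex combination of values of $N$, so $\bar\gamma(t)\in K_0$. For $t'$ near $t$, some $\theta$ is admissible at both $\bar\gamma(t')$ and $\bar\gamma(t)$. With $\alpha$ and $\beta$ evaluated at $\bar\gamma(t)$, this gives
\[
G(t')=(t'-t)\bigl(g_\theta(\beta-\alpha)-N(\beta)+N(\alpha)\bigr)+o(|t'-t|).
\]
There are finitely many patterns, so $G(t')$ has the sign of $t'-t$ by \eqref{eq:direction}. It follows that $G$ is positive just after $0$ and that it cannot have a first zero in $(0,1]$. This contradicts $G(1)\leq0$.
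\end{proof}

\subsection{Restoring the pieces of empty regions}
The known correction for a failure of the lattice property is to split regions repeatedly \cite[Theorem 7]{PF2022}. The following one leaves the regions unchanged. Its backward choice of signs is the one familiar from linear bound propagation \cite{ZWCHD2018}. A related saddle-point description of ReLU networks, with two states for each neuron, is given in \cite{GV2025}.

\begin{theorem}\label{thm:repair}
In any ReLU--TId neural network, every pair of retained regions has a separator that is the piece of some configuration, possibly one with an empty region. It is found by at most one backward pass through the network. Hence, if there are $m$ retained regions, allowing at most $m^2$ further pieces in the minima of \eqref{eq:lattice} makes that expression equal to $N$.
\end{theorem}
\begin{proof}
For a pattern $\theta$, let $c_\nu$ be the coefficient with which the output of $\nu$ enters $g_\theta$. It depends only on the values of $\theta$ in later layers. Linearizing the hidden layers one at a time, from the last to the first, gives the telescoping identity
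\[
g_\theta(\x)-g(\x)=\sum_\nu c_\nu\bigl(\theta_\nu z_\nu(\x)-z_\nu(\x)^+\bigr).
\]
Each expression in parentheses is non-positive. It vanishes on $A$ if $\theta_\nu=\theta^A_\nu$, and on $B$ if $\theta_\nu=\theta_\nu^B$. Going backwards through the layers, set $\theta_\nu=\theta_\nu^A$ if $c_\nu>0$ and $\theta_\nu=\theta_\nu^B$ otherwise. Then $g_\theta\geq g$ on $A$ and $g_\theta\leq g$ on $B$, so $g_\theta$ is a separator by \eqref{eq:reduction}.
\end{proof}

\section{A lower bound on the probability of failure}\label{sec:random}
A network is \emph{Gaussian} if all of its weights and biases are independent standard normal variables. We first consider two hidden layers of width $w$, and regard $g$ as a function of the tuple $\ell\in\R^w$ of first-layer pre-activations:
\begin{equation}\label{eq:g}
g(\ell)=e+\sum_{j=1}^wa_j\Bigl(b_j+\sum_{i=1}^wV_{ji}\ell_i^+\Bigr)^+.
\end{equation}
\emph{With high probability} means with probability tending to $1$ as $w\to\infty$, and $w$ is always assumed to be large.

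We begin by finding three first-layer neurons that, when all the others are inactive, produce a valley like that of Example~\ref{ex:valley}. Then we show that the pieces involving other neurons do not repair the failure.

\subsection{Hidden valleys}
Fix distinct first-layer neurons $i_1,i_2,i_3$, and let $Z_j=\tuple{b_j,V_{ji_1},V_{ji_2},V_{ji_3}}$. For $\y=\tuple{y_0,y_1,y_2,y_3}$, put $T(\y)=\{j:Z_j\cdot\y>0\}$ and
\[
c(\y)=\frac1{\sqrt w}\sum_{j\in T(\y)}a_jZ_j,\qquad
H(\y)=c(\y)\cdot\y,\qquad
\omega(\y)=\frac1w\sum_{j\in T(\y)}|a_j|.
\]
The coordinates of $c$ are $c_0,\ldots,c_3$. If the three neurons have outputs $y_1,y_2,y_3$ and all other first-layer neurons are inactive, then $g=e+\sqrt w\,H(1,y_1,y_2,y_3)$.

Write $r=y_0+y_1$ and $s=y_2+y_3$, and define
\begin{gather*}
Y=\{\y\geq0:s>0\},\qquad U=\{\y\in Y:r\leq s/10,\ |y_2-y_3|\leq s/10\},\\
I=\{\y\in U:r=0,\ s=1\},\qquad \mu=\min_IH,\qquad M=w^{-7/4}.
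\end{gather*}
Note that $y_2,y_3\geq0.45\,s$ on $U$. The triple $\tuple{i_1,i_2,i_3}$ has a \emph{hidden valley} if:
\begin{itemize}
\item[(V1)] $\mu\leq-M/2$; and
\item[(V2)] Whenever $\y\in Y$ and $H(\y)\leq y_0$, there is $k\in\{2,3\}$ with $y_k>0$ and $c_k(\y)\geq0$.
\end{itemize}
So $H$ becomes negative, but no piece at a low enough level decreases along all the active neurons among $i_2$ and $i_3$.

We obtain hidden valleys from a condition on the overall form of $H$, together with a minimum that is barely negative. For a constant $\Gamma$, the triple is \emph{$\Gamma$-shaped} if:
\begin{itemize}
\item[(S1)] $y_2c_2(\y)+y_3c_3(\y)>0$, for all $\y\in Y\setminus U$; and
\item[(S2)] $c_0(\y),c_1(\y)\in[2,\Gamma]$ and $\omega(\y)\in[\frac13,\frac12]$, for all $\y\in U$.
\end{itemize}
It is \emph{$\Gamma$-critical} if, in addition, $-M<\mu<-M/2$.

Let $\varsigma_j$ be the sign of $a_j$. The \emph{shift by $t$} adds $t\varsigma_j/\sqrt w$ to each $V_{ji_2}$, and a superscript $t$ marks quantities computed after this shift. For $\y\in I$, the function $t\mapsto H^t(\y)$ is continuous and piecewise linear, with left derivative
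\begin{equation}\label{eq:slope}
y_2\,\omega^t(\y)\geq0.
\end{equation}
In particular, $\mu^t$ is Lipschitz and non-decreasing in $t$. Finally, let $\mathcal B$ be the family of all variables $a_j$, $b_j$ and $V_{ji_1}$. These are shared by all triples with first entry $i_1$.

\begin{lemma}\label{lem:shape}
For each $\varepsilon\in(0,1)$, there are constants $L,\Gamma,p_0>0$ with the following property. Let $\mathcal G$ be the event that the triple is $\Gamma$-shaped after every shift by $t\in[-L,L]$, and that $\mu^{-L}<-1$ and $\mu^L>0$. Then, for large $w$, we have $\Pr(\mathcal G\mid\mathcal B)\geq p_0$ with probability at least $1-\varepsilon$.
\end{lemma}
\begin{proof}
We change the measure so that $H$ resembles a large multiple of
\[
\psi(\y)=q(\y)/\lVert\y\rVert,\qquad\text{where } q(\y)=(y_2-y_3)^2+rs.
\]
Let us first record two properties of $\psi$. On $U$, normalized by $s=1$, we have $0.5\leq\lVert\y\rVert^2\leq0.515$ and $q\leq0.11$. Hence
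\begin{equation}\label{eq:psi1}
\partial_k\psi=\frac{s}{\lVert\y\rVert}-\frac{qy_k}{\lVert\y\rVert^3}\geq1\quad\text{on $U$, for $k\in\{0,1\}$}.
\end{equation}
Moreover,
\begin{equation}\label{eq:psi2}
y_2\partial_2\psi+y_3\partial_3\psi=\frac{(y_2-y_3)^2}{\lVert\y\rVert}+\frac{q\,(y_0^2+y_1^2)}{\lVert\y\rVert^3}\geq\frac{s}{3000}\quad\text{on $Y\setminus U$}.
\end{equation}
For the inequality, normalize by $r+s=1$. The middle expression is then at least $s\bigl((y_2-y_3)^2+r^3/2\bigr)$, and outside $U$ either $r$ or $|y_2-y_3|$ is at least $1/11$.

Let $\Sigma$ be the symmetric matrix of $q$, let $\lambda$ be a constant to be chosen, and put $\tau=2\pi\lambda/\sqrt w$. Under a new measure $Q$, let the pairs $\tuple{a_j,Z_j}$ be independent, with $a_j$ standard normal and, given $a_j$, with $Z_j$ centered normal of covariance $\mathrm{Id}+\tau\varsigma_j\Sigma$. The block of $\Sigma$ on the coordinates $0$ and $1$ is zero, so the law of $\mathcal B$ is unchanged. By a Gaussian integral, the density $\Delta$ of $Q$ with respect to the original measure satisfies
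\begin{equation}\label{eq:density}
\E\Delta^2=\det(\mathrm{Id}-\tau^2\Sigma^2)^{-w/2}\leq K_\lambda,
\end{equation}
where $K_\lambda$ does not depend on $w$.

We use the following maximal inequality \cite[Theorems 2.6.7 and 2.14.1, Lemma 2.6.18]{VW1996}. If $X_1,\ldots,X_w$ are independent copies of $X$, and $D$ ranges over a suitably measurable class of sets of finite VC dimension, then
\[
\E\sup_D\Bigl|\frac1{\sqrt w}\sum_j\bigl((f1_D)(X_j)-\E(f1_D)(X)\bigr)\Bigr|\leq C\bigl(\E f(X)^2\bigr)^{1/2},
\]
where $C$ depends only on that dimension. Apply it under $Q$, with $X=\tuple{a,Z}$, to the sets $D=\{Z\cdot\y+h\varsigma>0\}$, which are half-spaces in $\tuple{Z,\varsigma}$. Take for $f$ the four coordinates of $aZ$, and also $|a|$. By Markov's inequality, there is $C_1\geq1$ such that all five suprema are at most $C_1$ with $Q$-probability at least $1-\varepsilon/4$. The constant $C_1$ depends on $\varepsilon$ but not on $\lambda$, since $\E_Qf^2\leq2$ for large $w$. We work on this event and put $L=20C_1$.

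Let $\lVert\y\rVert=1$ and $|t|\leq L$. The set $T^t(\y)$ corresponds to $h=ty_2/\sqrt w$. Put $\sigma_\pm(\y)=(\lVert\y\rVert^2\pm\tau q(\y))^{1/2}$, and let $\varphi$ be the standard normal density. Given $\varsigma=\pm1$, the mean of $Z1_D$ is $\varphi(h/\sigma_\pm)\nabla\sigma_\pm$. Since $\varphi(0)\,\E|a|/2=1/(2\pi)$, we get, uniformly in $\y$ and $t$,
\[
\sqrt w\,\E_Q(aZ1_D)=\frac{\sqrt w}{2\pi}\bigl(\nabla\sigma_+-\nabla\sigma_-+O(h^2)\bigr)=\lambda\nabla\psi(\y)+o(1).
\]
Similarly, $\E_Q(|a|1_D)=1/\sqrt{2\pi}+o(1)$, so $\omega^t(\y)\in[\frac13,\frac12]$. The shift also adds $t\omega^t(\y)$ directly to $c_2$. Therefore
\begin{equation}\label{eq:approx}
\bigl\lVert c^t(\y)-\lambda\nabla\psi(\y)-\tuple{0,0,t\omega^t(\y),0}\bigr\rVert_\infty\leq2C_1,
\end{equation}
and by homogeneity this holds for all $\y\in Y$.

In particular, $\lVert c^t-\lambda\nabla\psi\rVert_\infty\leq12C_1$. Choose $\lambda>36000\,C_1$. Then \eqref{eq:psi2} gives (S1), and \eqref{eq:psi1} gives (S2) with $\Gamma=\lambda\max\lVert\nabla\psi\rVert_\infty+12C_1$. For $\y\in I$, multiplying by $\y$ in \eqref{eq:approx} shows that $H^t(\y)$ is within $2C_1$ of $\lambda\psi(\y)+ty_2\omega^t(\y)$. Since $\psi$ is non-negative on $I$ and vanishes at $\tuple{0,0,\frac12,\frac12}$, we obtain
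\[
\mu^L\geq0.15L-2C_1>0\qquad\text{and}\qquad\mu^{-L}\leq-L/6+2C_1<-1.
\]
We have shown that $Q(\mathcal G)\geq1-\varepsilon/4$.

By Markov's inequality and \eqref{eq:density}, with probability at least $1-\varepsilon$ we have both $Q(\mathcal G\mid\mathcal B)\geq1/2$ and $\E(\Delta^2\mid\mathcal B)\leq2K_\lambda/\varepsilon$. As $\mathcal B$ has the same law under both measures, $Q(\mathcal G\mid\mathcal B)=\E(\Delta1_{\mathcal G}\mid\mathcal B)$. The Cauchy--Schwarz inequality then gives $\Pr(\mathcal G\mid\mathcal B)\geq\varepsilon/(8K_\lambda)$.
\end{proof}

We next show that a triple is critical with probability of order at least $M$. The value of $M$ was chosen so that critical triples occur among the roughly $w^2$ choices of $i_2$ and $i_3$, while critical triples violating (V2) do not.

\begin{lemma}\label{lem:valley}
Fix $i_1$. With high probability, there are $i_2$ and $i_3$ such that $\tuple{i_1,i_2,i_3}$ has a hidden valley.
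\end{lemma}
\begin{proof}
Fix $\varepsilon$, take the constants of Lemma~\ref{lem:shape}, and condition on a value of $\mathcal B$ with $\Pr(\mathcal G\mid\mathcal B)\geq p_0$. Let $p$ be the conditional probability that a given triple is $\Gamma$-critical.

The shift moves the column $V_{\cdot i_2}$ along a unit vector. The component $\xi$ of the column along this vector is standard normal and independent of the other components. Choose a constant $L'$ with $\Pr(|\xi|>L')\leq p_0/2$. With probability at least $p_0/2$, the variables other than $\xi$ are such that $\mathcal G$ holds for some value $\xi\in[-L',L']$. Starting from that value, $\mu^t$ passes from below $-1$ to above $0$ on $[-L,L]$, and it is $\frac12$-Lipschitz there by \eqref{eq:slope} and (S2). So the triple is critical for a set of values of $\xi$ of length at least $M$ within $[-L-L',L+L']$. Hence
\[
p\geq\tfrac12p_0\,\varphi(L+L')\,M.
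\]

For an upper bound, fix all variables other than $\xi$ arbitrarily. If the triple is critical after the shift by $t$, and $\mu^t$ is differentiable there, then its derivative is at least $0.15$. This follows from \eqref{eq:slope} and (S2) at a minimizer of $H^t$ on $I$. Since $\mu^t$ is non-decreasing, such values of $t$ have total length at most $(M/2)/0.15$. The conditional probability of being critical is thus at most $2M$. By symmetry, the same bound holds with $i_2$ and $i_3$ exchanged.

Now let $i_2$ and $i_3$ range over two disjoint sets of $k=\lfloor(w-1)/2\rfloor$ neurons other than $i_1$, and let $X$ count the critical triples. Given $\mathcal B$, triples that share neither $i_2$ nor $i_3$ are independent. Therefore
\[
\Pr(X=0\mid\mathcal B)\leq\frac{\operatorname{Var}(X\mid\mathcal B)}{(k^2p)^2}\leq\frac{k^2p+4k^3pM}{k^4p^2}=O(w^{-1/4}).
\]
So a critical triple exists with probability at least $1-\varepsilon-o(1)$.

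We now drop the conditioning. Put $\delta=w^{-8/5}$, and call a triple \emph{flat} if some $\y\in U$ with $s=1$ and $r\leq1/w$ has $|c_2(\y)|,|c_3(\y)|\leq\delta$. Any such $\y$ is within distance $2/w$ of one of the points $\y^m=\tuple{0,0,m/w,1-m/w}$, for $m\in\{0,\ldots,w\}$. Then $T(\y)$ agrees with $T(\y^m)$ outside
\[
D_m=\{j:|Z_j\cdot\y^m|\leq2\lVert Z_j\rVert/w\}.
\]
Each $j$ belongs to $D_m$ independently with probability $O(1/w)$, so $\E\,2^{|D_m|}=O(1)$. The possible sets $T(\y)$ therefore form a family of expected size $O(w)$, which does not depend on the $a_j$.

Each of these sets contains $J=\{j:|b_j|,|V_{ji_1}|\leq1\text{ and }V_{ji_2},V_{ji_3}\in[1,2]\}$. Given the $Z_j$, the pair $\tuple{c_2,c_3}$ of such a set is normal with covariance at least $w^{-1}\sum_{j\in J}v_jv_j^\top$, where $v_j=\tuple{V_{ji_2},V_{ji_3}}$. This matrix is an average of independent bounded matrices with a fixed positive definite mean. By Hoeffding's inequality, its least eigenvalue exceeds a positive constant, except with exponentially small probability. Thus a triple is flat with probability $O(w\delta^2)$. Since $w^3\delta^2\to0$, with high probability no triple with first entry $i_1$ is flat.

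It remains to check that a critical triple that is not flat satisfies (V2). Let $\y$ violate (V2). Then $\y\in U$ by (S1), so $c_2(\y)$ and $c_3(\y)$ are both negative. Normalize by $s=1$. Integrating (S2) along the segment from $\tuple{0,0,y_2,y_3}$ to $\y$ gives
\[
\mu+2r\leq H(\y)\leq y_0\leq r.
\]
Hence $r<M$ and $H(\y)>-M$, and so
\[
y_2c_2+y_3c_3=H(\y)-y_0c_0-y_1c_1\geq-(1+\Gamma)M.
\]
It follows that $|c_2|,|c_3|\leq3(1+\Gamma)M\leq\delta$, so the triple is flat. As $\varepsilon$ was arbitrary, the lemma follows.
\end{proof}

\subsection{Excluding the other neurons}
Suppose that the sets of active neurons in the two hidden layers are $\sigma$ and $T$. Then the coefficient of $\ell_i$ in \eqref{eq:g} is zero for $i\notin\sigma$, and for $i\in\sigma$ it is
\[
\gamma_i(T)=\sum_{j\in T}a_jV_{ji}.
\]
Call $\tuple{\sigma,T}$ \emph{realized} if there is a vector $v$ supported in $\sigma$ such that $b_j+\sum_iV_{ji}v_i$ is positive for $j\in T$ and negative for $j\notin T$. Put $\eta=w^{-16}$.

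\begin{lemma}\label{lem:small}
With high probability, for every realized $\tuple{\sigma,T}$ with $\sigma,T\neq\emptyset$, fewer than $|\sigma|/4$ indices $i\in\sigma$ satisfy $|\gamma_i(T)|\leq\eta$.
\end{lemma}
\begin{proof}
The absolute determinant of a $k\times k$ Gaussian matrix is a product of independent $\chi$-variables with $1,\ldots,k$ degrees of freedom. Each has moment of order $-\frac12$ less than $2$. So the determinant is below $w^{-6k}$ in absolute value with probability at most $2^kw^{-3k}$. By a union bound, with high probability every $k\times k$ minor of $V$, for every $k$, has absolute value at least $w^{-6k}$. Condition on such a $V$ and on the $b_j$.

A \emph{test of order $k$} is a pair $\tuple{S,T}$ with $|S|=k\leq|T|$. It \emph{passes} if $|\gamma_i(T)|\leq\eta$ for all $i\in S$. Fixing all but $k$ of the $a_j$ with $j\in T$, we see that this has probability at most $(\eta w^6)^k$.

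A pair $\tuple{\sigma,T}$ violating the lemma gives a set $S\subseteq\sigma$ of $k=\lceil|\sigma|/4\rceil$ indices with small coefficients. If $|T|\geq k$, this is a passing test. There are at most $16^k(w+1)^{8k}$ tests that can arise in this way: we have at most $(w+1)^{4k}$ choices of $\sigma$, at most $(w+1)^{4k}$ cells cut out by $w$ hyperplanes in $\R^\sigma$, and at most $2^{4k}$ choices of $S$. If $|T|<k$, shrink $S$ to $|T|$ elements. This gives a passing test with $|S|=|T|$, and there are at most $w^{2k'}$ such tests of each order $k'$. These families do not depend on the $a_j$. Hence the probability of a violation is at most $\sum_{k\geq1}(Cw^{14}\eta)^k=o(1)$, for a constant $C$.
\end{proof}

We can now produce a plateau and a point of the valley at which no piece above the plateau goes below $1$. Put $R=w^{24}$.

\begin{lemma}\label{lem:plateau}
With high probability, there are a non-empty set $\Theta\subseteq[-R,R]^w$ and a point $\ell^*\in[-R,R]^w$ such that:
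\begin{itemize}
\item[(i)] The tuple $\ell^+$ is constant on $\Theta$, $g\geq1$ on $\Theta$, and $g(\ell^*)\leq0$;
\item[(ii)] Let $\bar\ell\in\R^w$ be a point with $g(\bar\ell)\leq1$ at which no pre-activation of the two hidden layers vanishes, and let $p$ be the linear function that equals $g$ near $\bar\ell$. If $p\geq1$ on $\Theta$, then $p(\ell^*)\geq1$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $S_i=\sum_ja_jV_{ji}^+$. For fixed $k$, the tuple $\tuple{S_1,\ldots,S_k}/\sqrt w$ converges in law to a centered normal tuple with variances $1/2$ and covariances $1/(2\pi)$. Its coordinates are a common normal variable plus independent non-degenerate ones, so its maximum is positive with probability tending to $1$ as $k\to\infty$. Apply Lemma~\ref{lem:valley} to each of the first $k$ neurons, and then let $k$ grow. With high probability, some triple has a hidden valley and $S_{i_1}\geq1$.

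We may also assume that Lemma~\ref{lem:small} holds and that all parameters in \eqref{eq:g} have absolute value at most $\sqrt w-1$. In particular, $|\gamma_i(T)|\leq w^2$. Let $\y^*$ minimize $H$ on $I$, and define
\begin{gather*}
\Theta=\{\ell:\ell_{i_1}=3w^2\text{ and }-R\leq\ell_i\leq0\text{ for }i\neq i_1\},\\
\ell^*_{i_1}=3w^2,\qquad\ell^*_{i_2}=w^6y_2^*,\qquad\ell^*_{i_3}=w^6y_3^*,\qquad\ell_i^*=-R\text{ for all other }i.
\end{gather*}
On $\Theta$, we have $g\geq3w^2S_{i_1}-w^2-\sqrt w\geq1$. By (V1),
\[
g(\ell^*)\leq5w^4+w^6\sqrt w\,\mu\leq5w^4-w^{19/4}/2\leq0.
\]
This proves (i).

For (ii), let $\sigma$ and $T$ be the active sets at $\bar\ell$. Write $\gamma_i=\gamma_i(T)$, $\sigma_0=\sigma\cap\{i_2,i_3\}$ and $\sigma_1=\sigma\setminus\{i_1,i_2,i_3\}$. Let $P\leq5w^4$ be the value of $p$ at the point of $\Theta$ whose only non-zero coordinate is $i_1$. Minimizing $p$ over $\Theta$ gives
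\[
P-R\sum_{i\in\sigma_0\cup\sigma_1}\gamma_i^+\geq1.
\]
Hence $\gamma_i\leq\eta$ for all $i\in\sigma_0\cup\sigma_1$, and
\[
p(\ell^*)=P+\sum_{i\in\sigma_0}\gamma_i\ell_i^*-R\sum_{i\in\sigma_1}\gamma_i\ \geq\ 1+\sum_{i\in\sigma_0}\gamma_i\ell_i^*+R\sum_{i\in\sigma_1}\gamma_i^-.
\]
Suppose that $p(\ell^*)<1$. Then the sum over $\sigma_0$ is negative, so $\sigma_0$ and $T$ are non-empty. This sum is at least $-w^8$, so $\gamma_i^-\leq w^8/R=\eta$ for $i\in\sigma_1$. Thus $|\gamma_i|\leq\eta$ on $\sigma_1$.

A non-empty $\sigma_1$ would contain at least a quarter of $\sigma$, contrary to Lemma~\ref{lem:small}. So $\sigma\subseteq\{i_1,i_2,i_3\}$, and the same lemma gives $|\gamma_i|>\eta$ for all $i\in\sigma$. It follows that $\gamma_i<0$ on $\sigma_0$. But the point $\y=\tuple{1,\bar\ell_{i_1}^+,\bar\ell_{i_2}^+,\bar\ell_{i_3}^+}$ belongs to $Y$, has $T(\y)=T$, and satisfies $H(\y)=(g(\bar\ell)-e)/\sqrt w\leq1$. This contradicts (V2).
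\end{proof}

The number of inputs is used only to ensure that these points of $\R^w$ come from actual inputs.

\begin{lemma}\label{lem:range}
Let $\ell(\x)=W\x+\mathbf b$ be the pre-activation of a Gaussian layer with $m$ neurons and $n\geq m^{40}$ inputs. With probability tending to $1$ as $n\to\infty$, the set $\ell([0,1]^n)$ contains the Euclidean ball of radius $n^{2/3}$ about the origin.
\end{lemma}
\begin{proof}
Let $\x_0$ be the center of the cube, and let $W_k$ be the columns of $W$. We have
\[
\E\lVert WW^\top-n\,\mathrm{Id}\rVert_F^2\leq2m^2n,\quad\E\lVert W_k\rVert^8\leq105m^4,\quad\E\lVert\ell(\x_0)\rVert^2\leq2mn.
\]
By Markov's inequality, with probability tending to $1$ we have $\lVert(WW^\top)^{-1}\rVert\leq2/n$, $\max_k\lVert W_k\rVert\leq n^{1/4}$ and $\lVert\ell(\x_0)\rVert\leq n^{2/3}$. For $v$ in the ball, the point $\x=\x_0+W^\top(WW^\top)^{-1}(v-\ell(\x_0))$ then satisfies $\ell(\x)=v$ and $\lVert\x-\x_0\rVert_\infty\leq4n^{-1/12}\leq\frac12$.
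\end{proof}

\begin{theorem}\label{thm:main}
Let $N$ be a Gaussian ReLU--TId neural network with two hidden layers of width $w$ and with $n\geq w^{40}$ inputs. With probability tending to $1$ as $w\to\infty$, the lattice representation of $N$ fails completely. In particular, $N$ does not satisfy the lattice property.
\end{theorem}
\begin{proof}
With high probability, Lemmas~\ref{lem:generic}, \ref{lem:plateau} and~\ref{lem:range} all apply, and the ball in the last one contains $[-R,R]^w$. Choose $\x^*$ with $\ell(\x^*)=\ell^*$, so that $N(\x^*)=0$. By (i), all inputs with $\ell(\x)\in\Theta$ lie in one retained region $A$ with piece $1$.

Let $p$ be a retained piece with $p\geq1$ on $A$. By Lemma~\ref{lem:generic}, either $p$ is the constant $1$ or, as a function of $\ell$, it is of the kind considered in (ii). In both cases $p(\x^*)\geq1$. So the term of \eqref{eq:lattice} indexed by $A$ has value $1$ at $\x^*$.
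\end{proof}

\subsection{Networks with more hidden layers}
In a deeper network, we apply Lemma~\ref{lem:plateau} to the last two hidden layers and use the earlier ones to reach $\Theta$ and $\ell^*$. Here we obtain no explicit bound on the number of inputs.

\begin{theorem}\label{thm:deep}
Fix $d\geq3$. Let $N$ be a Gaussian ReLU--TId neural network with $n$ inputs and $d$ hidden layers of widths $3^{d-2}w,\ldots,3w,w,w$. Then
\[
\lim_{w\to\infty}\ \liminf_{n\to\infty}\ \Pr(\text{the lattice representation of $N$ fails completely})=1.
\]
\end{theorem}
\begin{proof}
Let $W_k$ and $w_k$ be the weight matrix and the width of hidden layer $k$. Let $\xi$ and $\ell$ be the pre-activations of layers $1$ and $d-1$. Call the first $d-2$ hidden layers \emph{early}. Where all early neurons are active, $\ell$ equals $P\xi$ plus a constant, with $P=W_{d-1}\cdots W_2$. We regard all pieces as linear functions of $\xi$.

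We claim that, almost surely, a piece with an inactive early neuron is either constant, or non-constant along $\ker P$. Its gradient $\gamma_1$ is obtained from its gradient $\gamma_{d-1}$ with respect to $\ell$ by the recursion $\gamma_k=\gamma_{k+1}W_{k+1}D_k$, where $D_k$ is the diagonal matrix of the pattern in layer $k$. Assume that no $\gamma_k$ or $D_k$ is zero. Put $U_{d-1}=\R^w$ and $U_k=U_{k+1}W_{k+1}$, so that $U_1$ is the row space of $P$. Given the later layers, $U_k$ is a uniformly random subspace of dimension $w<w_k$. There are two cases in which $\gamma_k\notin U_k$ almost surely:
\begin{itemize}
\item $\gamma_{k+1}\notin U_{k+1}$. Given the action of $W_{k+1}$ on $U_{k+1}$, the vector $\gamma_k$ has a density on the image of $D_k$, which is almost surely not contained in $U_k$.
\item $\gamma_{k+1}\in U_{k+1}$ and $D_k\neq\mathrm{Id}$. The vector $v=\gamma_{k+1}W_{k+1}$ has no zero entry, so $vD_k$ is not a multiple of $v$. Given $v$, the space $U_k$ is spanned by $v$ and $w-1$ independent Gaussian vectors, and so it almost surely misses $vD_k$.
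\end{itemize}
By induction, $\gamma_1\notin U_1$, which proves the claim.

By Wendel's theorem \cite{Wen1962}, $3m$ independent Gaussian vectors in $\R^m$ lie in a common half-space through the origin with probability $2^{1-3m}\sum_{k<m}\binom{3m-1}{k}=o(1)$. So, with high probability, each of $W_2,\ldots,W_{d-1}$ maps the open positive orthant onto its whole target space. Choose a positive vector $v_{d-2}$ with $W_{d-1}v_{d-2}=0$, and then positive vectors $v_{k-1}$ with $W_kv_{k-1}=v_k$. Also, let $\iota$ be a linear right inverse of the map $\xi\mapsto\ell$ obtained when all early neurons are active. For some $\kappa>0$ and all large $t$, every point
\begin{equation}\label{eq:points}
\xi=tv_1+\iota(\ell)+u,\qquad\ell\in[-R,R]^w,\quad u\in\ker P,\quad\lVert u\rVert\leq\kappa t,
\end{equation}
activates all early neurons and produces the pre-activation $\ell$.

Take $\Theta$ and $\ell^*$ from Lemma~\ref{lem:plateau}, and suppose for the moment that all points \eqref{eq:points} come from inputs. Those with $\ell\in\Theta$ lie in one region $A$ with piece $1$, and $N$ vanishes at $\xi^*=tv_1+\iota(\ell^*)$. Let $p$ be a retained piece with $p\geq1$ on $A$. If $p$ is constant, or all of its early neurons are active, then $p(\xi^*)\geq1$ as in Theorem~\ref{thm:main}. Otherwise, $p$ has a slope $\rho>0$ along $\ker P$. Minimizing over $u$ shows that $p(tv_1+\iota(\ell))\geq1+\rho\kappa t$ for $\ell\in\Theta$. This value differs from $p(\xi^*)$ by an amount independent of $t$, so again $p(\xi^*)\geq1$ if $t$ is large.

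There are finitely many configurations, so one $t$ serves them all. It depends only on the parameters beyond the first layer, whose law does not depend on $n$. By Lemma~\ref{lem:range}, the probability that some point \eqref{eq:points} does not come from an input tends to $0$ as $n\to\infty$.
\end{proof}

\section{Final remarks and conclusions}\label{sec:conclusion}
We have shown that \textsc{Regional--Lattice} produces a logical twin for every rational ReLU--TId neural network with one hidden layer, so that no test of the lattice property is needed in that case. For Gaussian networks of width $w$ with at least $w^{40}$ inputs, a second hidden layer changes the probability of failure from zero to a quantity tending to one. The representation then has the largest possible error, so it offers no uniform approximation either. At any depth, Theorem~\ref{thm:repair} restores exactness at a cost polynomial in the size of the network and the number of retained regions. The architecture-based twins of \cite{PF2026} are not affected by these failures.

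The exponent $40$ has not been optimized, but our method needs many more inputs than neurons. It says nothing about the case $n=w$, about a fixed number of inputs, or about the non-centered uniform weights used in the experiments of \cite{PF2026}. It also does not treat three or more hidden layers of equal width. Finally, the error is measured in the maximum norm, as formal verification requires. We have not estimated the volume of the set of inputs on which the lattice representation is wrong.

\end{document}
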